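# Spatial Functional Principal Component Analysis on a Regular Grid: A Short Proof of Consistency

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the consistency theorem of Winzenborg [2011] for local linear principal component estimators of $I$ independent surfaces observed on a regular grid. As in that work, the mean and covariance are twice continuously differentiable, the observations and their products at distinct points have bounded second moments, and the bandwidths shrink at suitable speeds. The kernel is a continuous, compactly supported product kernel. It is either nonnegative or satisfies a boundary condition that the original omits but that cannot simply be dropped. With covariance bandwidth $h$, we obtain the rate $h^2+1/(\sqrt I h^2)$ for the eigenvalues and, in the supremum norm, for the covariance and the eigenfunctions of simple eigenvalues. Under the original bandwidth conditions this implies the original rate $1/(\sqrt I h^4)$. The only probabilistic tools are the variance of an average and Markov's inequality.

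## 1 Introduction

In imaging, ecology and laboratory diagnostics, one observation is often a whole surface, recorded with error on a grid. Functional principal component analysis (FPCA) describes the variation of such surfaces by the leading eigenfunctions of their covariance operator. In the approach of Yao et al. [2005], the mean and covariance are estimated by local linear smoothing, and the eigenproblem is solved for the smoothed covariance.

Winzenborg [2011], called *the thesis* below, extends this approach to two-dimensional domains. Its main result is Theorem 17, which rests on Theorems 15 and 16. Under conditions recalled in Section 2.3, it gives the rate $1/(\sqrt I h^4)$ for the eigenvalues and, in $L^2$ and uniformly, for the eigenfunctions of simple eigenvalues.

The main work in such a theorem is a uniform bound for the covariance estimator. Three methods are in common use.

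- Yao et al. [2005] and the thesis expand the estimator into kernel sums, bound each sum by Fourier inversion, and recombine the results.
- Li and Hsing [2010] use truncation, discretization and an exponential inequality for random designs. Chen and Jiang [2016] carry this over to several dimensions.
- For fixed grids, Berger et al. [2024] treat the mean, and Berger and Holzmann [2024] treat the covariance of curves. They use maximal inequalities and, for the covariance, the Hanson–Wright inequality. Their rates are optimal, but their main results require Hölder continuous paths and sub-Gaussian errors.

We need none of these tools. On a common grid, the estimators depend on the data only through averages over subjects, and the root mean square error of these averages is of order $I^{-1/2}$. One deterministic inequality converts this error into a uniform bound, at the cost of a factor $h^{-d/2}$ in dimension $d$. It holds for every data vector, so it covers the mean, the covariance and the use of estimated residuals alike.

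The ingredients have precedents. Analysing local polynomials through their normal equations and Riemann sums is standard (Tsybakov [2009, Section 1.6]). Passing from a mean square bound to a uniform bound by Cauchy–Schwarz is familiar from series regression (Newey [1997]). The step from the covariance to its eigenfunctions is known, and we include its proof for completeness. It follows Bosq [2000, Lemmas 4.2 and 4.3], Li and Hsing [2010, Theorem 3.6] and, most closely, Holzmann and Wilk [2026, Proposition 1]. Our contribution is the deterministic treatment of the two smoothing steps, which we have not found in the FPCA literature.

Section 2 describes the estimators and assumptions. Section 3 contains the complete proof. Section 4 discusses the kernel condition and two by-products.

## 2 Spatial Functional Principal Component Analysis

### 2.1 Theory

Let $X$ be a process on $Q=[0,1]^2$ with mean $\mu$ and continuous covariance $G$. Its covariance operator on $L^2(Q)$ is
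$$(Af)(s)=\int_Q G(s,t)f(t)\,dt .$$

We use two facts about a compact self-adjoint operator $T$ on $L^2(Q)$. The first is the spectral theorem: $T$ has an orthonormal basis of eigenfunctions, and its eigenvalues tend to zero. The second is the Courant–Fischer principle: the number
$$\lambda_k(T)=\sup_{\dim V=k}\ \min_{f\in V,\ \|f\|_2=1}\langle Tf,f\rangle \tag{2.1}$$
is the $k$th largest positive eigenvalue, counted with multiplicity, or $0$ if there are fewer than $k$ positive eigenvalues.

Write $\lambda_k=\lambda_k(A)$, and let $\rho_k$ be a corresponding unit eigenfunction. For a positive eigenvalue we always take the version of the eigenfunction that satisfies the eigenequation at every point.

### 2.2 Estimation

For $i=1,\dots,I$ we observe $Y_p^i=X^i(p)+\epsilon_p^i$ at the points $p$ of the grid
$$D_2=\{(n/N,\,m/M):1\le n\le N,\ 1\le m\le M\},\qquad M\ge N .$$
The covariance is estimated from a set $D_4\subset D_2\times D_2$ of pairs. In Section 3.2 of the thesis these are all pairs of distinct points. In its Section 6.3 they are the pairs whose points differ in both coordinates. We allow either choice.

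Both smoothing steps have the same form. Let $d\in\{2,4\}$, and let $J=(NM)^{d/2}$ be the size of the complete grid $D_2$ or $D_2\times D_2$. For a univariate kernel $\mathcal K^*$ and $u\in\mathbb R^d$ put
$$\mathcal K(u)=\prod_{r=1}^d\mathcal K^*(u_r),\qquad v(u)=(1,u_1,\dots,u_d)^T .$$

Given data $z=(z_y)_{y\in D_d}$, a bandwidth $h$ and a point $x\in[0,1]^d$, set $u_y=(y-x)/h$. The local least squares criterion $\sum_y\mathcal K(u_y)(z_y-\beta^Tv(u_y))^2$ has the normal equations
$$B(x)\beta=\frac1{Jh^d}\sum_{y\in D_d}\mathcal K(u_y)v(u_y)z_y,\qquad 
B(x)=\frac1{Jh^d}\sum_{y\in D_d}\mathcal K(u_y)v(u_y)v(u_y)^T. \tag{2.2}$$
The local linear estimate $L_hz(x)$ is the first entry of the solution $\beta$. For signed kernels we take (2.2) as the definition, as the proofs in the thesis do.

All subjects share the grid. Hence fitting the pooled data gives the same normal equations as fitting the averages over subjects, and the estimators of the thesis are
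$$\hat\mu=L_{h_1}\bar Y,\qquad \bar Y_p=\frac1I\sum_{i=1}^I Y_p^i,$$
$$\hat G=L_{h_2}Z,\qquad Z_{pq}=\frac1I\sum_{i=1}^I\big(Y_p^i-\hat\mu(p)\big)\big(Y_q^i-\hat\mu(q)\big).$$

Once $B(x)$ is invertible for all $x$, the function $\hat G$ is continuous. It is also symmetric, because exchanging the two points of a pair preserves $D_4$, $\mathcal K$ and $Z$.

Let $\hat A$ be the integral operator with kernel $\hat G$, and let $\hat\lambda_k=\lambda_k(\hat A)$. If $\hat\lambda_k>0$, let $\hat\rho_k$ be a corresponding unit eigenfunction with $\langle\hat\rho_k,\rho_k\rangle\ge0$. Otherwise put $\hat\rho_k=0$.

### 2.3 Overview of consistency results

The quantities $N,M,h_1,h_2$ depend on $I$. Write $U_p^i=Y_p^i-\mu(p)$. We assume the following.

**(a)** The subjects are independent. For a fixed constant $C$ and all grid points $p\ne q$,
$$\mathbb E\,U_p^i=0,\quad \mathbb E\,(U_p^i)^2\le C,\quad \mathbb E\,U_p^iU_q^i=G(p,q),\quad \mathbb E\,(U_p^iU_q^i)^2\le C .$$

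**(b)** The functions $\mu$ and $G$ are twice continuously differentiable on $Q$ and $Q^2$.

**(c)** The kernel $\mathcal K^*$ is continuous, vanishes outside $[-R,R]$, and satisfies $\int\mathcal K^*=1$ and $\int u\mathcal K^*(u)\,du=0$. If it takes negative values, we also require for $d=2,4$ that
$$B_H=\int_H\mathcal K(u)v(u)v(u)^T\,du$$
be invertible for every *boundary box* $H$. This means a product of $d$ intervals, each of the form $[-a,R]$ or $[-R,a]$ with $0\le a\le R$.

**(d)** For $l=1,2$ we have $h_l\to0$, $Nh_l\to\infty$ and $Ih_l^4\to\infty$. In addition, $h_1^4=O(I^{-1/2}+h_2^4)$.

These assumptions relate to the thesis as follows. Assumptions (a) and (b) express its sampling model and conditions (e) and (f) of its Lemmas 13 and 14, which its proofs apply to the observations and the raw covariances. Its kernels are continuous because they are given by Fourier inversion of an integrable transform. Our only addition is the clause on signed kernels in (c), and Section 4 shows that some such clause is needed.

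The bandwidth conditions of the thesis are
$$h_1\to0,\quad Ih_1^4\to\infty,\quad Ih_1^8=O(1),\quad 1/N=O(h_1^7), \tag{2.3}$$
$$h_2\to0,\quad Ih_2^6\to\infty,\quad Ih_2^{12}=O(1),\quad 1/N=O(h_2^9). \tag{2.4}$$
Together they imply (d), since $Ih_1^8=O(1)$ means $h_1^4=O(I^{-1/2})$. If $h_1=h_2$, then (2.4) alone implies (d).

Under (a)–(d) we prove the rate
$$r_I=h_2^2+\frac1{\sqrt I\,h_2^2}$$
for the covariance, the eigenvalues and the eigenfunctions of simple eigenvalues. Corollary 6 deduces the rates of the thesis.

## 3 Consistency Results

### 3.1 Landau symbols and norms

We write $\xi_I=O_P(a_I)$ if $\xi_I/a_I$ is bounded in probability. By Markov's inequality, this holds whenever $\mathbb E\,\xi_I^2=O(a_I^2)$. Constants $C$ do not depend on $I$, on the point $x$, or on the data.

Besides the $L^2$ norm $\|\cdot\|_2$ and the supremum norm $\|\cdot\|_\infty$, we use the grid norm
$$\|z\|_{D_d}=\Big(\frac1J\sum_{y\in D_d}z_y^2\Big)^{1/2}.$$
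For a function, this is the norm of its restriction to $D_d$.

### 3.2 Lemmata

Both lemmata are deterministic.

**Lemma 1 (Lemma for smoothing).** *Assume (c), $h\to0$ and $Nh\to\infty$. Let $d\in\{2,4\}$ and $f\in C^2([0,1]^d)$. For all large $I$, the matrix $B(x)$ is invertible at every $x\in[0,1]^d$, and every data vector $z$ satisfies*
$$\|L_hz-f\|_\infty\le C\big(h^2+h^{-d/2}\|z-f\|_{D_d}\big). \tag{3.1}$$

*Proof.* Fix $x$. Only points of the complete grid with $\max_r|y_r-x_r|\le Rh$ can contribute to (2.2). Call this set $W$. Each coordinate of a point in $W$ takes at most $CNh$ or $CMh$ values, so
$$\#W\le CJh^d .$$

*Part A: $B(x)^{-1}$ is uniformly bounded.* For $d=4$, the two points of a pair omitted from $D_4$ share a coordinate. Thus $W$ contains at most $CJh^d/(Nh)$ omitted pairs, and restoring them changes $B(x)$ by $O(1/(Nh))$.

On the complete grid, $B(x)$ is a Riemann sum for the integral of $\mathcal Kvv^T$ over the box $([0,1]^d-x)/h$. The cells have volume $1/(Jh^d)$ and sides at most $1/(Nh)$. The integrand is uniformly continuous and compactly supported, so the error of the Riemann sum tends to zero uniformly in $x$.

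Each side of this box contains $0$ and has length $1/h\ge2R$. Its intersection with $[-R,R]^d$ is therefore a boundary box $H(x)$, and we have shown that
$$\sup_x\|B(x)-B_{H(x)}\|\to0 .$$

Every $B_H$ is invertible. For signed kernels this is assumed. If $\mathcal K^*\ge0$, the two integral conditions in (c) force $\mathcal K^*$ to be positive on an interval on each side of $0$. Then $H$ contains an open set on which $\mathcal K>0$, so $b^TB_Hb=\int_H\mathcal K\,(b^Tv)^2>0$ for $b\ne0$.

The matrices $B_H$ depend continuously on the endpoints of $H$, so they form a compact set of invertible matrices. Hence $\sup_x\|B(x)^{-1}\|\le C$ for large $I$.

*Part B: the error.* Let $b=(f(x),h\nabla f(x))$. Taylor's theorem gives $f(y)=b^Tv(u_y)+O(h^2)$, uniformly in $x$ and $y\in W$. Subtracting $B(x)b$ from both sides of (2.2) yields
$$B(x)(\beta-b)=\frac1{Jh^d}\sum_{y\in W\cap D_d}\mathcal K(u_y)v(u_y)\big(z_y-f(y)+O(h^2)\big).$$
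The first entry of $\beta-b$ is $L_hz(x)-f(x)$, and $\mathcal Kv$ is bounded. Part A, the bound on $\#W$ and Cauchy–Schwarz give
$$|L_hz(x)-f(x)|\le Ch^2+C\Big(\frac1{Jh^d}\sum_{y\in W\cap D_d}(z_y-f(y))^2\Big)^{1/2}. \tag{3.2}$$
Extending the sum to all of $D_d$ removes the dependence on $x$ and proves (3.1). ∎

**Lemma 2 (Lemma for eigenanalysis, see also Holzmann and Wilk [2026]).** *Let $\hat G$ be any bounded, measurable, symmetric kernel on $Q^2$, and put $\delta=\|\hat G-G\|_\infty$. Then $|\hat\lambda_k-\lambda_k|\le\delta$ for every $k$. If $\lambda_k$ is simple and $\delta\le\lambda_k/2$, then*
$$\|\hat\rho_k-\rho_k\|_2\le\|\hat\rho_k-\rho_k\|_\infty\le C_k\,\delta,$$
*where $C_k$ depends only on $G$ and $k$.*

*Proof.* Since $Q$ has area one,
$$\|(\hat A-A)f\|_\infty\le\delta\|f\|_2,\qquad \|Af\|_\infty\le\|G\|_\infty\|f\|_2,\qquad \|f\|_2\le\|f\|_\infty. \tag{3.3}$$
The quadratic forms of $\hat A$ and $A$ therefore differ by at most $\delta$ on unit vectors. The eigenvalue bound follows from (2.1).

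Now let $\lambda=\lambda_k$ be simple, and drop the index $k$. We have $\lambda>0$, since otherwise the positive semidefinite operator $A$ would have finite rank and an infinite-dimensional null space. So $\lambda$ has a distance $g>0$ from the rest of the spectrum. Also $\hat\lambda\ge\lambda/2>0$.

Write $\hat\rho=c\rho+w$ with $w\perp\rho$ and $0\le c\le1$. Then
$$(A-\lambda)w=(A-\hat A)\hat\rho+(\hat\lambda-\lambda)\hat\rho .$$
The left side has $L^2$ norm at least $g\|w\|_2$, by the spectral theorem. The right side has norm at most $2\delta$. Consequently
$$\|\hat\rho-\rho\|_2^2=2(1-c)\le2(1-c^2)=2\|w\|_2^2\le8\delta^2/g^2. \tag{3.4}$$

The two eigenequations give the pointwise identity
$$\hat\lambda(\hat\rho-\rho)=(\hat A-A)\hat\rho+A(\hat\rho-\rho)+(\lambda-\hat\lambda)\rho .$$
Applying (3.3), (3.4) and $\|\rho\|_\infty\le\|G\|_\infty/\lambda$, we obtain
$$\|\hat\rho-\rho\|_\infty\le\frac2\lambda\Big(1+\frac{2\sqrt2\,\|G\|_\infty}{g}+\frac{\|G\|_\infty}{\lambda}\Big)\delta .$$
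∎

### 3.3 Mean, covariance and principal components

**Theorem 3 (Theorem for mean estimation).** *Assume (c) and the parts of (a) and (b) that do not involve pairs of points. If $h_1\to0$ and $Nh_1\to\infty$, then*
$$\|\hat\mu-\mu\|_\infty=O_P\Big(h_1^2+\frac1{\sqrt I\,h_1}\Big).$$

*Proof.* Each $\bar U_p=\bar Y_p-\mu(p)$ is an average of $I$ independent centred variables of bounded variance. Therefore $\mathbb E\|\bar U\|_{D_2}^2\le C/I$, and $\|\bar U\|_{D_2}=O_P(I^{-1/2})$. Apply Lemma 1 with $d=2$, $z=\bar Y$ and $f=\mu$. ∎

**Theorem 4 (Theorem for covariance estimation).** *Under (a)–(d),*
$$\|\hat G-G\|_\infty=O_P(r_I).$$

*Proof.* Put $e=\mu-\hat\mu$ and $V_{pq}=I^{-1}\sum_iU_p^iU_q^i$. Multiplying out the residuals gives
$$Z_{pq}=V_{pq}+\bar U_p\,e(q)+e(p)\,\bar U_q+e(p)e(q).$$
By the triangle inequality,
$$\|Z-G\|_{D_4}\le\|V-G\|_{D_4}+2\|\bar U\|_{D_2}\|e\|_\infty+\|e\|_\infty^2
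\le\|V-G\|_{D_4}+\|\bar U\|_{D_2}^2+2\|e\|_\infty^2 .$$

For $(p,q)\in D_4$, the difference $V_{pq}-G(p,q)$ is again an average of $I$ independent centred variables of bounded variance. So the first term on the right is $O_P(I^{-1/2})$. The second is $O_P(I^{-1})$. For the third, Theorem 3 and (d) give
$$\|e\|_\infty^2=O_P\Big(h_1^4+\frac{I^{-1/2}}{\sqrt{Ih_1^4}}\Big)=O_P\big(I^{-1/2}+h_2^4\big).$$
Hence
$$\|Z-G\|_{D_4}=O_P\big(I^{-1/2}+h_2^4\big). \tag{3.5}$$
Apply Lemma 1 with $d=4$, $z=Z$ and $f=G$. ∎

**Theorem 5 (Theorem for eigenanalysis estimation).** *Under (a)–(d),*
$$\sup_{k}|\hat\lambda_k-\lambda_k|=O_P(r_I).$$
*For each fixed $k$ such that $\lambda_k$ is simple,*
$$\|\hat\rho_k-\rho_k\|_2\le\|\hat\rho_k-\rho_k\|_\infty=O_P(r_I).$$

*Proof.* Theorem 4 gives $\delta=O_P(r_I)$, and $r_I\to0$ by (d). For a simple eigenvalue, the condition $\delta\le\lambda_k/2$ thus holds with probability tending to one. Apply Lemma 2. ∎

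**Corollary 6 (Theorems 15–17 of Winzenborg [2011]).** *Assume (a)–(c), (2.3) and (2.4). Then $\|\hat\mu-\mu\|_\infty=O_P(1/(\sqrt I h_1^2))$, and both $\|\hat G-G\|_\infty$ and $|\hat\lambda_k-\lambda_k|$ are*
$$O_P\Big(\frac1{\sqrt I\,h_2^4}\Big).$$
*If $\lambda_k$ is simple, the last rate also holds for $\|\hat\rho_k-\rho_k\|_2$ and $\|\hat\rho_k-\rho_k\|_\infty$.*

*Proof.* Conditions (2.3) and (2.4) imply (d), so Theorems 3–5 apply. They also make the numerators bounded in
$$h_1^2+\frac1{\sqrt I h_1}=\frac{\sqrt{Ih_1^8}+h_1}{\sqrt I h_1^2},\qquad 
r_I=\frac{\sqrt{Ih_2^{12}}+h_2^2}{\sqrt I h_2^4}.$$
∎

## 4 Summary and Discussion

The proof consists of one estimate for the normal equations, two variances of averages, and a standard perturbation bound. It uses no densities, path regularity or derivative of the kernel. It also ensures consistency throughout the range (2.3)–(2.4). The original rate does not, since $1/(\sqrt I h_2^4)$ diverges for the admissible choice $h_2=I^{-1/7}$. We make no claim that our rates are optimal.

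**Signed kernels.** The thesis asks for a kernel of order $(0,2)$, meaning integral one, first moment zero and second moment $m_2\ne0$. It states no sign condition. Read that literally, the theorem fails. Consider
$$\mathcal K^*(u)=12u(1-u)(3-5u)\,\mathbf 1_{[0,1]}(u).$$
Its moments are $1$, $0$ and $-1/5$. Its Fourier transform is integrable, because the kernel is continuous and piecewise polynomial. Yet all weights vanish at $x=(1,1)$, so $\hat\mu$ is undefined there.

This difficulty is confined to the boundary. At distance at least $Rh$ from it, $B_{H(x)}=\operatorname{diag}(1,m_2,\dots,m_2)$, so (3.2) holds there for every continuous, compactly supported kernel of order $(0,2)$. The thesis uses these interior moments at the edges as well. Lemma 1 treats the edges for all kernels in (c), including the Epanechnikov kernel used in the thesis. Signed kernels that violate (c) are not covered.

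**Rates in $L^2$.** Square (3.2) and integrate over $x$. Each $y$ belongs to $W$ only for $x$ in a set of volume at most $(2Rh)^d$, so
$$\|L_hz-f\|_2\le C\big(h^2+\|z-f\|_{D_d}\big).$$
Under (a)–(d), equation (3.5) then gives $\|\hat G-G\|_2=O_P(h_2^2+I^{-1/2})$. The eigenvalue bound and (3.4) use only the operator norm of $\hat A-A$, which is at most $\|\hat G-G\|_2$. This faster rate therefore holds for the eigenvalues and, in $L^2$, for the eigenfunctions of simple eigenvalues.

**The discretized eigenproblem.** In practice one diagonalizes a matrix of values of $\hat G$, and the thesis leaves the resulting error untreated. Divide $Q$ into congruent rectangles of diameter $\Delta\to0$, with one evaluation point in each. The matrix problem is then the eigenproblem of the step kernel that takes the value of $\hat G$ at these points. This kernel lies within $\delta+C\Delta$ of $G$ in the supremum norm. By Lemma 2, Theorem 5 holds for its eigenvalues and piecewise constant eigenfunctions with $r_I+\Delta$ in place of $r_I$.
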